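# Lost-Sales Systems with Known Mean and Variance: The Price of Lead Time under Arbitrary Ordering Policies

Claude

*Autonomous unpublished manuscript*

We study the periodic-review lost-sales system with a constant lead time $l$. The firm knows only the mean $\mu$ and standard deviation $\sigma$ of the iid nonnegative demand, but she may use any policy based on past demands. With holding cost $h$ and lost-sales penalty $b\ge h\sigma^2/\mu^2$, the minimax average cost at $l=0$ is Scarf's value $\sigma\sqrt{bh}$. We prove that this is also the *exact* minimax cost at $l=1$ when $b\ge 300h$. For every $l\ge2$, the minimax cost is strictly larger whenever $b>h\sigma^2/\mu^2$.

For every lead time, we show that the minimax cost is at most $\sigma\sqrt{bh\,(1+l/\max\{b/h,\,l+2\})}$. This formula is asymptotically exact when $b/h$ is large relative to $l$, and also when $b/h$ is small relative to $l+1$ but large relative to $\sigma^2/\mu^2$. For $l\ge2$ and $b\ge3h\sigma^2/\mu^2$, it gives the excess over Scarf's value up to an absolute constant factor. One branch of the formula is guaranteed by a closed-form policy that orders the average of the latest sales quantity and the $l$ latest orders.

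Key words: Inventory management, lost sales, robust optimization, zero-sum game

## 1. Introduction

When unmet demand is backordered, the firm must protect herself against all the demand that arrives during the lead time. When unmet demand is lost, a shortage is not carried forward, and the effect of the lead time is much harder to measure. The optimal policy depends on every outstanding order, and its cost has no known general formula.

Li et al. (2023) approached this system as a zero-sum game in which Nature picks an iid demand distribution with a given mean and variance. They restricted the firm to base-stock policies and Nature to two-point distributions. Their solution has a striking feature: both the value of the game and Nature's strategy are those of Scarf's single-period model. They conjectured that this remains true when Nature is unrestricted.

We remove the restrictions on both players and ask whether a lead time can really be free. At high service levels, the answer is that one period is free and two periods are not.

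### 1.1 Literature Review

Karlin and Scarf (1958) characterized the optimal lost-sales policy for a one-period lead time, and we use a form of their derivative recursion. For longer lead times, most research compares simple policies with the optimum under a *known* distribution. Examples include base-stock policies (Huh et al. 2009), capped base-stock policies (Johansen and Thorstenson 2008, Xin 2021), and projected inventory level policies (van Jaarsveld and Arts 2021, Moradi et al. 2025). Hu (2026) proves and reviews recent constant-factor guarantees. Wang (2026) studies weighted inventory positions under random lead times with order crossover.

Constant order policies become optimal as the lead time grows (Goldberg et al. 2016, Xin and Goldberg 2016). Combined with the queueing inequality of Kingman (1962), they give the distribution-free cost bound $\sigma\sqrt{2bh}$. A second bound, $\sigma\sqrt{(l+1)bh}$, follows from Scarf (1958) and the comparison with backorders in Janakiraman et al. (2007). These are the best two-moment bounds that we know of, apart from refinements that use the nonnegativity of demand. Both exceed Scarf's value by a factor of at least $\sqrt2$ at every positive lead time.

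In robust inventory theory, Li and Prokhorov (2024) consider sums of independent demands, which govern the backorder model. Xin and Goldberg (2022) consider martingale demand with zero lead time. For the GI/GI/1 queue, van Leeuwaarden (2026) refutes a two-point conjecture by adding a third support point. One of our lower bounds also adds a third point, but it must withstand every adaptive response of the firm.

### 1.2 Our Contributions

Let $\rho=\sigma/\mu$ and $\kappa=b/h$. We assume $\kappa\ge\rho^2$ unless stated otherwise.

- We solve the game exactly for $l=1$ and $\kappa\ge300$. Its value is $\sigma\sqrt{bh}$, and Scarf's two-point distribution is an equilibrium strategy of Nature (Proposition 1). To our knowledge, this is the first exact solution of the unrestricted game with a positive lead time, outside the trivial case in which the firm orders nothing.

- We show that no policy achieves Scarf's value when $l\ge2$ and $\kappa>\rho^2$ (Proposition 2). In this range, the conjectured value is unattainable for every class of policies.

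- We bound the value for all lead times by a closed form that is asymptotically exact in two opposite regimes (Propositions 3–5). For $l\ge2$ and $\kappa\ge3\rho^2$, the relative price of the lead time has order $\min\{1,l/\kappa\}$ (Corollary 1). One of the policies behind the bound appears to be new, and it extends Scarf's ordering rule to any lead time.

## 2. The Lost-Sales Game with Constant Lead Time

### 2.1 System Dynamics

The system starts empty. At the beginning of period $t$, the firm holds $I_t$ units, places an order $Q_t\ge0$, and receives $Q_{t-l}$. The demand $D_t$ then arrives. Sales, lost sales, and closing inventory equal
$$W_t=\min\{D_t,\,I_t+Q_{t-l}\},\qquad U_t=D_t-W_t,\qquad I_{t+1}=I_t+Q_{t-l}-W_t .$$
A policy $\pi$ chooses $Q_t$ as a function of $D_1,\dots,D_{t-1}$, possibly with independent randomization. When the demands are iid with distribution $F$, its time-average cost is
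$$M(\pi|F)=\limsup_{N\to\infty}\frac1N\sum_{t=1}^N E\,[hI_{t+1}+bU_t].$$
Here $b,h>0$, and $b$ is the margin $p-c$ of Li et al. (2023). We write $n=l+1$, $\bar F=1-F$, and $x_+^2=(x^+)^2$.

### 2.2 Unknown Demand Distribution

Let $\Omega$ be the set of distributions on $[0,\infty)$ with mean $\mu>0$ and variance $\sigma^2>0$. The value of the game is
$$Z_l=\inf_\pi\,\sup_{F\in\Omega}M(\pi|F).\tag{2.1}$$
Call a policy *bounded* if it is nonrandomized and its inventory position never exceeds some constant. Because demand is iid, the firm can eventually learn to match any such policy.

**Lemma 1** *There is a policy $\pi^\circ$, depending only on $(\mu,\sigma,b,h,l)$, such that $M(\pi^\circ|F)\le M(\pi|F)$ for every $F\in\Omega$ and every bounded $\pi$.*

To bound $Z_l$ from above, we may therefore tailor a bounded policy to each $F$. For lower bounds, we use the following form of weak duality. We extend the demand sequence to $t\le0$ by independent copies.

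**Lemma 2** *Let $T_t=f(D_{t-l},\dots,D_t)$ for a bounded function $f\ge0$. Suppose that*
$$ET_t\le\kappa\qquad\text{and}\qquad T_t\le1+E[T_{t+1}\mid D_t,D_{t-1},\dots].$$
*Then every policy satisfies $M(\pi|F)\ge h\,E[T_t(\mu-D_t)]$.*

One can think of $T_t$ as the time that a marginal unit stays on the shelf. Similar marginal accounting appears in van Jaarsveld and Arts (2021). As a first application, consider Scarf's distribution
$$F^*:\quad\Pr\Big(D=\mu-\frac{\sigma}{\sqrt\kappa}\Big)=\frac{\kappa}{1+\kappa},\qquad\Pr\big(D=\mu+\sigma\sqrt\kappa\big)=\frac1{1+\kappa}.$$
Let $T_t=1+\kappa$ when $D_t$ is low and $T_t=0$ otherwise. Lemma 2 gives, for every $l$ and $\pi$,
$$M(\pi|F^*)\ge\sigma\sqrt{bh}.\tag{2.2}$$

## 3. Case With a One-Period Lead Time

**Proposition 1** *If $l=1$ and $\kappa\ge\max\{300,\rho^2\}$, then $Z_1=\sigma\sqrt{bh}$. Moreover, $(\pi^\circ,F^*)$ is an equilibrium:*
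$$M(\pi^\circ|F)\le\sigma\sqrt{bh}\le M(\pi|F^*)\qquad\text{for all }F\in\Omega\text{ and all }\pi.$$

The proof does not compute an optimal policy. Instead, it integrates the optimality equation against the weight $F(y)$ over stock levels $y$ below a threshold. This weight has a useful property. If the firm orders her expected lost sales plus a constant, then one period later the weight has turned into its own mirror image. The problem thus reduces to comparing the relative value function with its reflection. Wherever this comparison is unfavorable, the firm can gain more than she loses by changing her orders.

**Remark 1** *We have not optimized the constant 300, but some threshold is necessary. Proposition 5(i) below, with $k=2$, gives $Z_1>\sigma\sqrt{bh}$ when $3\rho^2\le\kappa\le1/4$. Also, $\pi^\circ$ learns from observed demand and is not a closed-form rule.*

## 4. Case With a General Lead Time

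### 4.1 Nature's Three-Point Strategy

A large demand empties the shelf, and the firm must then live on orders that are already in the pipeline. Nature can exploit this interval with a demand of intermediate size.

**Proposition 2** *If $l\ge2$ and $\kappa>\rho^2$, then $Z_l>\sigma\sqrt{bh}$. If $\kappa\ge2\rho^2$, then for every integer $k$ with $2\le k\le l$,*
$$Z_l^2\ge\sigma^2h\left[b+h\,\frac{(k-1)^2}{16k}\Big(\frac{\kappa}{1+\kappa}\Big)^{4k-4}\right].\tag{4.1}$$
*Each bound is enforced by a three-point distribution, even against a firm that knows it.*

### 4.2 Weighted Base-Stock Policy

A base-stock policy counts every outstanding order once. We instead weight each order by the number of periods until its arrival, plus one. The firm chooses $Q_t$ so that
$$I_t+Q_{t-l}+2Q_{t-l+1}+\dots+(l+1)Q_t=s.\tag{4.2}$$
Subtracting consecutive equations shows that $Q_1=s/n$ and
$$Q_{t+1}=\frac{W_t+Q_t+Q_{t-1}+\dots+Q_{t-l+1}}{l+1}.\tag{4.3}$$
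Hence all orders are nonnegative when $s\ge0$, and the firm never needs to observe lost sales.

**Proposition 3** *Let $\nu=\sigma\sqrt{\frac{l+1}{2(l+2)}}$ and*
$$s=\frac{(l+1)(l+2)}2\Big(\mu-\frac{\nu}{\sqrt\kappa}\Big)+\nu\sqrt\kappa .\tag{4.4}$$
*For every $F\in\Omega$, policy (4.2) has cost at most*
$$\sigma\sqrt{\frac{2(l+1)}{l+2}\,bh}.\tag{4.5}$$
*The same bound holds for any nonnegative demand process with $E[D_t\mid D_1,\dots,D_{t-1}]=\mu$ and $Var(D_t)\le\sigma^2$.*

At $l=0$, equations (4.4) and (4.5) are Scarf's rule and Scarf's value. As $l$ grows, the orders become smoother and the guarantee approaches Kingman's. The proof is a sample-path identity that extends Kingman's device of squaring the inventory recursion to the entire pipeline.

### 4.3 Capped Base-Stock Policy

When the penalty is high, we cap each order at the mean demand. For $K\ge0$, let
$$Q_t=\min\{\mu,\ n\mu+K-I_t-Q_{t-l}-\dots-Q_{t-1}\}.\tag{4.6}$$

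**Proposition 4** *Let $l\ge1$. For each $F\in\Omega$, some $K\ge0$ gives policy (4.6) a cost of at most $\sigma\sqrt{h(b+lh)}$. The fixed choice $K=\sigma\sqrt{(\kappa+l+1)/2}$ costs at most $\frac{3}{2\sqrt2}\,\sigma\sqrt{h(b+(l+1)h)}$ for every $F\in\Omega$.*

The proof compares the system with a random walk confined to $[0,K]$ and bounds the walk's stop-loss function by Scarf's parabola. Stop-loss functions of processes confined to a band are also used for dual sourcing in arXiv:2612.43377.

### 4.4 The Price of Lead Time

The constant in (4.5) cannot be improved for any lead time.

**Proposition 5** *(i) If $k\le l+1$ is a positive integer, $\kappa<k$, and $\rho^2\le\frac{2\kappa}{k(k+1)}$, then*
$$Z_l\ge\Big(1-\frac\kappa k\Big)\,\sigma\sqrt{\frac{2k}{k+1}\,bh}.$$
*(ii) Along any sequence of instances with $\kappa/(l+1)\to0$ and $\rho^2/\kappa\to0$, the ratio of $Z_l$ to (4.5) tends to one. Thus, the weighted base-stock policy is asymptotically minimax in this regime.*

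**Corollary 1** *For all $l\ge0$,*
$$\sigma\sqrt{bh}\ \le\ Z_l\ \le\ \sigma\sqrt{bh}\,\sqrt{1+\frac{l}{\max\{\kappa,\,l+2\}}}.\tag{4.7}$$
*There is an absolute constant $c_0>0$ such that, whenever $l\ge2$ and $\kappa\ge3\rho^2$,*
$$c_0\min\{1,l/\kappa\}\ \le\ \frac{Z_l^2}{\sigma^2bh}-1\ \le\ \min\{1,l/\kappa\}.\tag{4.8}$$

The upper bound in (4.7) is asymptotically exact as $l/\kappa\to0$ and in the regime of Proposition 5(ii). Under the conditions of (4.8), the price of the lead time vanishes if and only if $l/\kappa\to0$.

## 5. Applications and Extensions

### 5.1 Known Demand Distribution

The upper bounds also apply to the classical model in which $F$ is known. For every nonnegative iid demand with standard deviation $\sigma>0$, the optimal cost is at most the right side of (4.7). It is at most $\sigma\sqrt{bh}$ if $l=1$ and $\kappa\ge300$. No condition on $\rho$ is needed here, because ordering nothing costs $b\mu<\sigma\sqrt{bh}$ when $\kappa<\rho^2$.

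Table 1 evaluates (4.7) at the cost ratios and lead times used by Li et al. (2023). The two earlier bounds in Section 1.1 give at best $1.414$ in every cell.

**Table 1** Upper Bound on $Z_l/(\sigma\sqrt{bh})$

| | $l=1$ | $l=2$ | $l=3$ | $l=4$ |
|---|---|---|---|---|
| $\kappa=4$ | 1.118 | 1.225 | 1.265 | 1.291 |
| $\kappa=9$ | 1.054 | 1.106 | 1.155 | 1.202 |
| $\kappa=19$ | 1.026 | 1.051 | 1.076 | 1.100 |
| $\kappa=29$ | 1.017 | 1.034 | 1.050 | 1.067 |

### 5.2 A Warehouse with Expedited Delivery

Li et al. (2023) also consider a warehouse that covers its shortfalls through an instantaneous backup vendor. This is a lost-sales system in which $b$ is the expediting premium and $D_t$ is the total order from the retailers. If the total order has a constant conditional mean and $\kappa\ge\rho^2$, then Proposition 3 gives a closed-form policy with guarantee (4.5). The retailers need not be independent of one another, provided that $\sigma^2$ bounds the variance of their total.

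## 6. Conclusion

For $\kappa\ge300$ and $\kappa>\rho^2$, Scarf's value solves the lost-sales game if and only if the lead time is at most one period. For longer lead times and $\kappa\ge3\rho^2$, the relative price has order $\min\{1,l/\kappa\}$, and two simple families of policies keep it within this order.

Three questions remain open. We do not know the best threshold in Proposition 1, a closed-form equilibrium policy for $l=1$, or the exact value of the game for $l\ge2$.

## References

*An $e/(e-1)$ guarantee for capped base-surge or dual-index policies in periodic-review dual-sourcing.* arXiv:2612.43377.

Goldberg, D. A., Katz-Rogozhnikov, D. A., Lu, Y., Sharma, M., and Squillante, M. S. (2016). Asymptotic optimality of constant-order policies for lost sales inventory models with large lead times. *Mathematics of Operations Research*, 41(3):898–913.

Hu, M. (2026). A tight $\sqrt2$ guarantee for base stock and a 1.6 guarantee for $(r,Q)$ policies in continuous-review lost-sales inventory systems. arXiv:2610.34576.

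Huh, W. T., Janakiraman, G., Muckstadt, J. A., and Rusmevichientong, P. (2009). Asymptotic optimality of order-up-to policies in lost sales inventory systems. *Management Science*, 55(3):404–420.

Janakiraman, G., Seshadri, S., and Shanthikumar, J. G. (2007). A comparison of the optimal costs of two canonical inventory systems. *Operations Research*, 55(5):866–875.

Johansen, S. G. and Thorstenson, A. (2008). Pure and restricted base-stock policies for the lost-sales inventory system with periodic review and constant lead times. *15th International Symposium on Inventories*.

Karlin, S. and Scarf, H. (1958). Inventory models of the Arrow-Harris-Marschak type with time lag. In *Studies in the Mathematical Theory of Inventory and Production*. Stanford University Press.

Kingman, J. F. C. (1962). Some inequalities for the queue GI/G/1. *Biometrika*, 49:315–324.

Li, Z., Liang, G., Fu, Q., and Teo, C.-P. (2023). Base-stock policies with constant lead time: Closed-form solutions and applications. Working paper.

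Li, Z. and Prokhorov, A. (2024). Improved semi-parametric bounds for tail probability and expected loss: Theory and applications. arXiv:2404.02400.

Moradi, P., Arts, J., and Drent, M. (2025). A uniform bound for projection and constant order policies in the lost-sales inventory system. arXiv:2504.10132.

Scarf, H. (1958). A min-max solution of an inventory problem. In *Studies in the Mathematical Theory of Inventory and Production*, 201–209. Stanford University Press.

Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. *Transactions of the American Mathematical Society*, 82:323–339.

van Jaarsveld, W. and Arts, J. (2021). Projected inventory level policies for lost sales inventory systems: Asymptotic optimality in two regimes. arXiv:2101.07519.

van Leeuwaarden, J. (2026). Worst-case mean wait in GI/GI/1 queues given two moments. arXiv:2612.14595.

Wang, T. (2026). Stochastic leadtimes and order crossover: A damped response to a weighted inventory position. arXiv:2611.36852.

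Xin, L. (2021). Understanding the performance of capped base-stock policies in lost-sales inventory models. *Operations Research*, 69(1):61–70.

Xin, L. and Goldberg, D. A. (2016). Optimality gap of constant-order policies decays exponentially in the lead time for lost sales models. *Operations Research*, 64(6):1556–1565.

Xin, L. and Goldberg, D. A. (2022). Distributionally robust inventory control when demand is a martingale. *Mathematics of Operations Research*, 47(3):2387–2414.

## Appendix: Technical Proofs

### Proof of Lemma 1:

A *plan* consists of positive integers $N$ and $B$, together with $N$ order rules. Each rule is a rational-valued step function of the earlier demands, with finitely many rational boxes as steps. A *run* of the plan starts from an empty system and follows the rules for $N$ periods, cutting orders to keep the inventory position at most $B$. It then orders nothing until the system is empty again. There are countably many plans, which we number $k=1,2,\dots$.

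Cantelli's inequality gives $\Pr(D\ge\mu/2)\ge1/(1+4\rho^2)$ on $\Omega$. The emptying phase therefore has a geometric tail, uniformly on $\Omega$. Consequently, the length and the cost of a run of plan $k$ have uniformly bounded second moments. Given any history, the remaining length of such a run has mean at most a constant $r_k$ that does not depend on $F$.

Let $g_k$ be the expected cost of a run divided by its expected length, and let $g=\inf_kg_k$. If $\pi$ is bounded, approximate its first $N$ rules by step functions in $L^1$. The $N$-period cost is Lipschitz in the orders, and the expected cost of emptying is bounded independently of $N$. Letting $N\to\infty$ gives $g\le M(\pi|F)$.

Let $\hat g_k(t)$ be the average cost of repeating plan $k$ against the first $t$ demands, which the firm can compute. The second-moment bounds and Wald's identities give $E|\hat g_k(t)-g_k|=O(t^{-1/2})$, uniformly on $\Omega$. We can thus choose times $t_1<t_2<\cdots$, independent of $F$, such that $t_j\ge j\max_{k\le j}r_k$ and
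$$\epsilon_j=\max_{k\le j}|\hat g_k(t_j)-g_k|\quad\text{satisfies}\quad E\epsilon_j\le2^{-j}.$$
Policy $\pi^\circ$ orders nothing up to time $t_1$ and then performs consecutive runs. A run that begins in $(t_j,t_{j+1}]$ uses a plan $k\le j$ that minimizes $\hat g_k(t_j)$. This plan has $g_k\le\min_{i\le j}g_i+2\epsilon_j$.

Let $k(t)$ be the plan in force in period $t$. Then $g_{k(t)}\to g$ almost surely, and $g_{k(t)}\le g_1+2\sum_j\epsilon_j$. Hence $Eg_{k(t)}\to g$.

Given the past, the expected cost of a run equals $g_k$ times its expected length. For $t_j<T\le t_{j+1}$, the expected cost in periods $t_1+1,\dots,T$ is therefore at most
$$\sum_{t_1<t\le T}Eg_{k(t)}+Eg_{k(T)}\max_{k\le j}r_k=Tg+o(T).$$
Q.E.D.

### Proof of Lemma 2:

We may assume that $M(\pi|F)<\infty$. Then all inventories and orders are integrable, and $EI_{N+1}$ is bounded along a subsequence of horizons $N$.

Let $\kappa'=ET_t$. Multiply the identity $D_t=Q_{t-l}+U_t+I_t-I_{t+1}$ by $\kappa'-T_t$. The order $Q_{t-l}$ is independent of $T_t$, so its term has mean zero. Summation by parts gives
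$$N\,E[T_1(\mu-D_1)]=\sum_{t=1}^NE\big[(\kappa'-T_t)U_t+(T_t-T_{t+1})I_{t+1}\big]-E\big[(\kappa'-T_{N+1})I_{N+1}\big].$$
By the assumptions on $T_t$, each summand is at most $E[\kappa U_t+I_{t+1}]$. Divide by $N$ and pass to the limit along the subsequence. Q.E.D.

### Proof of Proposition 1:

By (2.2) and Lemma 1, it suffices to find, for each $F\in\Omega$, a bounded policy with cost at most $\sigma\sqrt{bh}$. Let $\gamma=h/(b+h)\le1/300$, and measure costs in units of $b+h$. The target is then $\sigma\sqrt{\gamma(1-\gamma)}$.

The state is the available stock $y=I_t+Q_{t-1}$, and the expected cost of a period is
$$\varphi(y)=\gamma(y-\mu)+E(D-y)^+.$$
For a function $v$ on $\mathbb R$, define
$$H_v(y)=\min_{q\in\mathbb R}E\,v\big(q+(y-D)^+\big).$$

**Step 1: The optimality equation.** Call $v$ *regular* if it is locally absolutely continuous and, for some nondecreasing $\lambda:\mathbb R\to[0,1-\gamma]$,
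$$v'=\gamma-(1-\lambda)\bar F\quad\text{and}\quad\lambda\bar F\le\gamma F\qquad\text{a.e.}\tag{A-1}$$
A regular function is convex and satisfies
$$\gamma-\bar F\le v'\le\min\{\gamma,\ \gamma-\bar F+\gamma F\}.\tag{A-2}$$
We claim that there are a constant $g$ and a regular $v$ with $\min v=0$ such that
$$v+g=\varphi+H_v.\tag{A-3}$$

Suppose first that $F$ is continuous and strictly increasing on $\mathbb R$. Let $v$ be regular with continuous $\lambda$, so that $v$ is continuously differentiable and strictly convex. The minimizer $q(y)$ in $H_v$ solves $Ev'(q+(y-D)^+)=0$. It is therefore continuous and nonincreasing, with $v'(q(y))\le0$.

Put $\lambda_1(y)=-v'(q(y))$, which is continuous and nondecreasing with values in $[0,1-\gamma]$. The envelope theorem and the first-order condition give
$$H_v'(y)=E\big[v'(q(y)+y-D);\,D<y\big]=\lambda_1(y)\bar F(y).$$
The middle expression is at most $\gamma F(y)$. Hence, for any discount factor $\alpha\in(0,1)$, the function $\varphi+\alpha H_v$ is regular with the continuous multiplier $\alpha\lambda_1$.

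We now take three limits.

1. Iterate $v\mapsto\varphi+\alpha H_v$ from $v=\varphi$. This map is a contraction for the uniform distance and $H_\varphi$ is bounded, so the iterates converge to a fixed point.
2. Subtract the minimum of the fixed point and let $\alpha\uparrow1$.
3. For a general $F$, apply the first two limits to $D$ plus independent centered normal noise, and let the variance of the noise vanish.

At each stage, the Arzelà–Ascoli theorem for $v$ and Helly's theorem for $\lambda$ give a subsequence along which (A-1) is preserved. The bounds (A-2) confine all minimizers to compact sets, locally uniformly in $y$, so the equation also passes to the limit. This proves (A-3). From now on, write $H=H_v$.

**Step 2: A feasible policy.** Let $v'_-$ denote the left derivative, and let
$$\mathcal Y=\{y\ge0:\ Ev'_-((y-D)^+)\le0\}.$$
Since $D\ge0$, we have $H=0$ on $(-\infty,0]$, where $v=\varphi-g$ is decreasing. Hence $0\in\mathcal Y$. By (A-2), $\mathcal Y$ is bounded.

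For $y\in\mathcal Y$, the largest minimizer $q(y)$ in $H$ is nonnegative and satisfies $Ev'_-(q(y)+(y-D)^+)\le0$. The next state $y'$ is at most $y+q(y)$, so $(y'-D)^+\le q(y)+(y-D)^+$. Therefore $y'\in\mathcal Y$.

Ordering $q(y)$ is thus a feasible bounded policy. By (A-3) and $v\ge0$, its $N$-period cost is at most $Ng+v(0)$. It remains to prove that $g\le\sigma\sqrt{\gamma(1-\gamma)}$.

**Step 3: Normalization.** Suppose, to the contrary, that $g>\sigma\sqrt{\gamma(1-\gamma)}$. Equations (A-1) and (A-3) are preserved by a common increasing affine change of demand, stock, and orders, with costs rescaled accordingly. We may therefore assume that $\mu=\gamma$ and $g=\gamma(1-\gamma)$. Demand may now be negative, and our supposition becomes $ED^2<\gamma$. Equation (A-3) reads
$$v(y)-H(y)=E(y-D)^+-(1-\gamma)y=E(D-y)^+-\gamma(1-y).\tag{A-4}$$
Define
$$J=\int_{-\infty}^1F(y)\,[v(y)-H(y)]\,dy,\qquad\zeta=E(D-1)^+.$$
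We have $\int_{-\infty}^1F(y)E(y-D)^+dy=\frac12(1-\gamma+\zeta)^2$ and $\int_{-\infty}^1yF(y)\,dy=\frac12E[1-D^2;\,D<1]$. Hence
$$2J=(1-\gamma)(ED^2-\gamma)+\zeta^2-(1-\gamma)E(D-1)_+^2.$$
The Cauchy–Schwarz and Markov inequalities give $\zeta^2\le\gamma E(D-1)_+^2$. Therefore $J<0$. We shall reach a contradiction by proving that $J\ge0$.

**Step 4: Reflection.** Define
$$\mathcal G(y,u)=\int_{-\infty}^yF(z)\,[v(u+y-z)-H(z)]\,dz.$$
By Fubini's theorem,
$$\partial_u\mathcal G(y,u)=Ev\big(u+(y-D)^+\big)-v(u).$$
Along any path $u(y)$ with $u'=-\bar F$, we have $(u+y)'=F$. Consequently, for almost every $y$,
$$\frac{d}{dy}\,\mathcal G(y,u(y))=F(y)\Big[Ev\big(u(y)+(y-D)^+\big)-H(y)\Big]\ge0.$$
Because $v$ is Lipschitz and $ED^2<\infty$, the function $\mathcal G(y,u(y))$ tends to zero as $y\to-\infty$. Thus $\mathcal G$ is nonnegative everywhere and nondecreasing along these paths.

For a number $q_0\le1$ to be chosen below, put $G=\mathcal G(1,q_0)\ge0$. If $y_1\le1$ and $u_2\ge u_1=q_0+\int_{y_1}^1\bar F$, then
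$$G\ \ge\ \mathcal G(y_1,u_1)-\mathcal G(y_1,u_2)=\int_{u_1}^{u_2}\Big[v(u)-Ev\big(u+(y_1-D)^+\big)\Big]du.\tag{A-5}$$
Let $x^*=1+q_0-x$ be the mirror image of $x$ about $\bar x=(1+q_0)/2$, and let $\psi(x)=v(x^*)-v(x)$. Then $J=G-\int_{-\infty}^1F\psi$. Folding the interval $[q_0,1]$ at $\bar x$ gives
$$J=G+L+\int_{q_0}^{\bar x}[F(x^*)-F(x)]\,\psi(x)\,dx,\qquad L=-\int_{-\infty}^{q_0}F(x)\psi(x)\,dx.\tag{A-6}$$

**Step 5: The choice of $q_0$.** Since $H\ge0$, equation (A-4) gives $v(y)\ge-(1-\gamma)y$ and $v(y)\ge\gamma(y-1)$. Hence $v$ has a minimizer $y_0\in[0,1]$. With $v'_+$ denoting the right derivative, let
$$q_1=\max\{x\le y_0:v(x)\ge v(1)\},\qquad q_2=\sup\{x:v'_+(x)\le-2\gamma\},\qquad q_0=\min\{q_1,q_2\}.$$
We have $v(q_1)=v(1)\le\gamma(1-q_1)$ and $v(q_2)\le2\gamma(1-q_2)$. In either case, $-(1-\gamma)q_0\le v(q_0)\le2\gamma(1-q_0)$. This implies $q_0\ge-3\gamma\ge-0.01$.

Also, $v(q_0)\ge v(1)$. For $x<q_0$, we have $v(x)\ge v(q_0)+2\gamma(q_0-x)$ and $v(x^*)\le v(1)+\gamma(q_0-x)$. Thus $-\psi(x)\ge\gamma(q_0-x)$, and
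$$L\ge\frac\gamma2\,E(q_0-D)_+^2\ge0.\tag{A-7}$$

**Step 6: The slope is small wherever $\psi<0$.** Let $\mathcal N=\{x\in(q_0,\bar x):\psi(x)<0\}$. For $x\in\mathcal N$, put $d=x-q_0$ and $a(x)=-v'_+(x)$. Since $v(x^*)<v(x)$, convexity gives $a(x)>0$. We claim that
$$a(x)\le\min\{2\gamma,\ 9(G+L)/d^2\}.\tag{A-8}$$
If $q_0=q_2$, the first bound holds by definition. If $q_0=q_1$, it follows from
$$a(x)\,d\le v(q_0)-v(x)<v(1)-v(x^*)\le\gamma d.$$

For the second bound, note that $d\le0.505$. Apply (A-5) with
$$y_1=1-\tfrac32d\ge0.2425\ge0.48d,\qquad u_2=q_0+\tfrac13d.$$
Markov's inequality gives $\bar F(y)\le\gamma/y^2$ for $y>0$. Hence $u_1-q_0\le1.5\gamma d/y_1\le0.021d$, and
$$0.312d\le u_2-u_1\le d/3.$$
The slope of $v$ is at most $-a(x)$ to the left of $x$ and at most $\gamma$ everywhere. Moreover, $v\le v(x)$ on $[x,x^*]$. For $u\in[u_1,u_2]$ and $z\ge0$, these facts give
$$v(u)-v(u+z)\ge a(x)\min\{z,\,0.48d\}-\gamma(u+z-x^*)^+.$$
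Take $z=(y_1-D)^+$. Since $y_1\ge0.48d$ and $ED^+\le\sqrt\gamma$,
$$E\min\{z,\,0.48d\}\ge0.48d\,(1-ED^+/y_1)\ge0.48\cdot0.76\,d.$$
Furthermore,
$$(u+z-x^*)^+\le(q_0-D-d/6)^+\le\frac{3}{2d}(q_0-D)_+^2,$$
so (A-7) gives $\gamma E(u+z-x^*)^+\le3L/d$. Substituting these estimates into (A-5) yields
$$G\ge0.312\cdot0.48\cdot0.76\,a(x)d^2-L\ge a(x)d^2/9-L.$$
This proves (A-8). Integrating (A-8) over $d>0$, we obtain
$$A:=\int_{\mathcal N}a(x)\,dx\le2\sqrt{18\gamma(G+L)}.\tag{A-9}$$

**Step 7: The unfavorable part of (A-6).** For almost every $x\in\mathcal N$, equation (A-1) and $v'(x)<0$ give $(1-\lambda(x))\bar F(x)>\gamma\ge\lambda(x)\bar F(x)$. Hence $\lambda(x)<1/2$. Since $\lambda$ is nondecreasing,
$$0\le\tfrac12[F(x^*)-F(x)]\le v'(x^*)-v'(x)=2a(x)-\psi'(x).$$
In particular, $\psi'\le2a$ almost everywhere on $\mathcal N$.

Let $\psi^-=(-\psi)^+$. This function is Lipschitz and vanishes at $\bar x$. Therefore
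$$\psi^-(x)\le2\int_x^{\bar x}a\,\mathbf 1_{\mathcal N}\qquad\text{and}\qquad-\int_{\mathcal N}\psi'\psi^-=-\tfrac12\psi^-(q_0)^2\le0.$$
Combining these facts with (A-9), we find that
$$\int_{\mathcal N}[F(x^*)-F(x)]\,\psi^-(x)\,dx\le4\int_{\mathcal N}a\,\psi^-\le4A^2\le288\gamma\,(G+L).$$
Equation (A-6) now gives $J\ge(1-288\gamma)(G+L)\ge0$, which contradicts Step 3. Q.E.D.

### Proof of Proposition 2:

Fix an integer $k$ with $2\le k\le l$, and put $\eta=(\kappa/(1+\kappa))^{2k-2}$. Take
$$0<\varepsilon\le\frac{\eta(k-1)}{4k^2},\qquad0<\alpha\le\frac1{1+\kappa},\qquad\beta=1-\alpha.$$
Label the periods independently as *high*, *middle*, or *low*, with probabilities $\alpha$, $\varepsilon$, and $\beta-\varepsilon$. Call a period *marked* if it is high, or if it is middle and one of the preceding $k$ periods is high.

Let $T_t$ be the conditional expectation, given the labels up to $t$, of the time from $t$ to the first marked period at or after $t$. It is bounded and depends only on the labels of periods $t-k,\dots,t$. It equals zero if $t$ is marked and $1+E[T_{t+1}\mid\text{labels up to }t]$ otherwise.

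The mean time to the next high period is $1/\alpha$. For an unmarked $t$, it follows that $1-\alpha T_t$ is the conditional probability that the next marked period is middle. Therefore $Y=1-\alpha E[T_t\mid\text{label of }t]$ takes the following values for high, middle, and low labels:
$$1,\qquad y_M=1-\beta^k,\qquad y_L=\sum_{i,j\ge1,\ i+j\le k}\alpha\beta^{i-1}\varepsilon(\beta-\varepsilon)^{j-1}.$$
In the last sum, the latest high period is $t-i$ and the next period that is not low is a middle period at $t+j$. We have $y_L<y_M<1$.

Let $\bar y=EY=\alpha+\varepsilon y_M+(\beta-\varepsilon)y_L$. Then $ET_t=(1-\bar y)/\alpha$. This is continuous in $\alpha$, tends to infinity as $\alpha\to0$, and is at most $\kappa$ at $\alpha=1/(1+\kappa)$. Choose $\alpha$ so that $ET_t=\kappa$.

Nature plays $D=\mu+\sigma(Y-\bar y)/\sqrt{Var(Y)}$, so the demands determine the labels. Provided that $D\ge0$, Lemma 2 gives
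$$Z_l\ge h\sigma\sqrt{Var(Y)}/\alpha.\tag{A-10}$$

To estimate the variance, put $A=\sum_{j=0}^{k-1}\beta^j$ and $B=\sum_{j=1}^{k-1}j\beta^j$. Then
$$y_M=\alpha A,\qquad(\beta-\varepsilon)y_L\le\alpha\varepsilon B,\qquad\bar y\le\alpha(1+\varepsilon A+\varepsilon B),\qquad0\le\bar y-y_L\le\alpha(1+\varepsilon A).$$
Using $Var(Y)=E[Y(Y-\bar y)]$, we obtain
$$\frac{Var(Y)}{\alpha^2}=\kappa+\frac{\varepsilon y_M(y_M-\bar y)-(\beta-\varepsilon)y_L(\bar y-y_L)}{\alpha^2}\ge\kappa+\varepsilon\big[A(A-1)-B-\varepsilon A(A+2B)\big].$$
Now $A(A-1)=\sum_{i=0}^{k-1}\sum_{j=1}^{k-1}\beta^{i+j}$. The terms with $i+j<k$ add up to $B$, and each of the other $k(k-1)/2$ terms is at least $\eta$. Also, $A(A+2B)\le k^3$. Hence
$$Var(Y)/\alpha^2\ge\kappa+\varepsilon\eta k(k-1)/4>\kappa.\tag{A-11}$$

The smallest demand is therefore at least $\mu-\sigma(1+\varepsilon k)/\sqrt\kappa$. If $\kappa>\rho^2$, this is nonnegative for small $\varepsilon$, and (A-10) and (A-11) give the strict inequality. If $\kappa\ge2\rho^2$, we may take $\varepsilon=\eta(k-1)/(4k^2)$, because then $(1+\varepsilon k)^2\le25/16$. This choice gives (4.1). Q.E.D.

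### Proof of Proposition 3:

Let $\delta=\nu/\sqrt\kappa$, $m=\nu\sqrt\kappa$, and $r=\mu-\delta$. Since $\nu\le\sigma$ and $\kappa\ge\rho^2$, we have $r\ge0$. Thus $s=m+rn(n+1)/2>0$, and the policy is feasible and bounded.

In period $t$, define
$$P_j=I_t-m+\sum_{k=0}^{j-1}(Q_{t-l+k}-r),\qquad j=1,\dots,n.$$
Equation (4.2) is equivalent to $nP_n=P_1+\dots+P_{n-1}$. In other words, $P_n$ is the mean of the $n$ numbers $0,P_1,\dots,P_{n-1}$. Let $\Phi_t$ be the sum of their squared deviations from this mean.

Write $w=W_t-r$, $q=Q_{t+1}-r$, and $i=I_{t+1}-m=P_1-w$. After adding $w$ to each entry, the corresponding list for period $t+1$ is $w,P_2,\dots,P_n$, and its mean is $P_n+q$. Comparing the sums of the two lists gives $P_n=nq+i$, and hence $P_1-P_n=w-nq$. Therefore
$$\Phi_{t+1}-\Phi_t=(w-P_n)^2-P_n^2-(P_1-P_n)^2-nq^2=-2wi-n(n+1)q^2.$$
Let $X=D_t-\mu$, so that $w=X-(U_t-\delta)$. Since $U_tI_{t+1}=0$,
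$$-wi=\delta m-\delta I_{t+1}-mU_t-X(P_n-nq).$$
Substituting and completing the square in $q$ gives the sample-path identity
$$2(\delta I_{t+1}+mU_t)=2\delta m+\frac{nX^2}{n+1}-2XP_n-n(n+1)\Big(q-\frac{X}{n+1}\Big)^2+\Phi_t-\Phi_{t+1}.$$
The variable $P_n$ is bounded and known before $D_t$, so $E[XP_n]=0$. Also, $\delta m=\nu^2$ and $nEX^2/(n+1)\le2\nu^2$. After telescoping, the long-run average of $E[\delta I_{t+1}+mU_t]$ is at most $2\nu^2$.

Finally, $\delta I_{t+1}+mU_t=\nu(hI_{t+1}+bU_t)/\sqrt{bh}$. The cost is thus at most $2\nu\sqrt{bh}$, which is (4.5). Q.E.D.

### Proof of Proposition 4:

Let $X_t=D_t-\mu$, and define an auxiliary chain by
$$w_1=0,\qquad w_{t+1}=\min\{K,\,(w_t-X_t)^+\},\qquad O_{t+1}=(w_t-X_t-K)^+.$$
A sufficiently long run of large demands sends every state to zero, so the chain converges to a unique stationary law. Let $w$ have this law and be independent of $X$. Put $m=Ew$ and $\delta=E(X-w)^+$. Since $EX=0$, flow balance gives $E(w-X-K)^+=\delta$ and $E(w-X)^+=m+\delta$.

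**Step 1: Comparison.** Let $Y_t=I_t+Q_{t-l}+\dots+Q_t-n\mu$ and $C_t=\mu-Q_t$. Under (4.6), the orders are nonnegative, $Y_1\le0$, and
$$Y_{t+1}=\min\{K,\,Y_t+\mu-W_t\},\qquad C_{t+1}=(Y_t+\mu-W_t-K)^+.$$
The available stock is $\mu+Y_t+\sum_{k=0}^{l-1}C_{t-k}\ge\mu+Y_t$. Hence $Y_t+\mu-W_t\le(Y_t-X_t)^+$. By induction, $Y_t\le w_t$ and $C_{t+1}\le O_{t+1}$. Moreover,
$$I_{t+1}\le(w_t-X_t)^++\sum_{k=0}^{l-1}C_{t-k},\qquad\sum_{t=1}^NU_t=Y_{N+1}-Y_1+\sum_{t=1}^N(X_t+C_{t+1}).$$
The time-average cost is therefore at most
$$h(m+\delta)+(b+lh)\delta.\tag{A-12}$$

**Step 2: Two inequalities.** We claim that
$$2K\delta\le\sigma^2\qquad\text{and}\qquad\delta(m+\delta)\le\sigma^2/4.\tag{A-13}$$
The first follows by taking stationary expectations in $(w_t-X_t)^2\ge w_{t+1}^2+2KO_{t+1}$.

With $R=\sqrt{\sigma^2+m^2}$, the second inequality is equivalent to $\delta\le(R-m)/2$. Since $\sigma^2/(4R)\le(R-m)/2$, we may assume that $\delta>\sigma^2/(4R)$. Define
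$$\Psi(x)=E(x-w)^+,\qquad P(x)=\frac{(x-m+R)^2}{4R}\ge(x-m)^+.$$
For $x\in[0,K]$, we have $(x-w_t+X_t)^+=(x-w_{t+1})^++(X_t-w_t)^+$. Thus $E\Psi(x+X)=\Psi(x)+\delta$, whereas $EP(x+X)=P(x)+\sigma^2/(4R)$.

The continuous function $\Psi-P$ tends to $-\infty$ at both ends. The last two identities show that its maximum cannot be attained in $[0,K]$. Outside this interval, $\Psi(x)=(x-m)^+\le P(x)$. Hence $\Psi\le P$ everywhere, and
$$\delta=E\Psi(X)\le EP(X)=(R-m)/2.$$

**Step 3: The choice of $K$.** Let $\delta^*=\frac\sigma2\sqrt{h/(b+lh)}$. Coupling the chains for different values of $K$ shows that $\delta$ is 1-Lipschitz in $K$. By (A-13), it tends to zero as $K\to\infty$.

If $\delta\ge\delta^*$ at $K=0$, choose $K$ with $\delta=\delta^*$. Then (A-12) is at most
$$\frac{h\sigma^2}{4\delta^*}+(b+lh)\delta^*=\sigma\sqrt{h(b+lh)}.$$
Otherwise, take $K=0$. Then $m=0$, and $l\ge1$ implies that (A-12) is at most $2(b+lh)\delta^*$, which is the same bound.

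For the fixed choice of $K$, we have $(b+nh)\sigma^2=2hK^2$, and (A-12) equals $hm+(b+nh)\delta$. If $m\le K/2$, the first inequality in (A-13) bounds this by $3hK/2$. If $K/2\le m\le K$, the second bounds it by $hm+hK^2/(2m)\le3hK/2$. Finally, $3hK/2$ equals the stated guarantee. Q.E.D.

### Proof of Proposition 5:

(i) Let $\varepsilon=2\kappa/(k(k+1))<1$. Nature plays the two-point distribution whose low value has probability $\varepsilon$. This distribution is nonnegative because $\rho^2\le\varepsilon$.

Set $T_t=k-j$ if the latest low demand occurred in period $t-j$ with $0\le j<k$, and set $T_t=0$ if there is no such period. Then $T_t\le1+T_{t+1}$ and $ET_t\le\varepsilon k(k+1)/2=\kappa$. Lemma 2 gives
$$Z_l\ge h\sigma\,\frac{\varepsilon(k-ET_t)}{\sqrt{\varepsilon(1-\varepsilon)}}\ge h\sigma\sqrt\varepsilon\,(k-\kappa),$$
which is the stated bound.

(ii) By passing to subsequences, we may assume that $n$ is constant or tends to infinity. In the first case, part (i) with $k=n$ and Proposition 3 prove the claim. Suppose therefore that $n\to\infty$.

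We use the averaging argument of Xin and Goldberg (2016). Let $S_k=\sum_{i\le k}(\mu-D_i)$ and $m_n(\delta)=E\max_{0\le k\le n}(S_k-k\delta)$. Under any policy,
$$I_{t+1}\ge\max_{0\le k\le n}\sum_{j=0}^{k-1}(Q_{t-l-j}-D_{t-j}).$$
All these orders are independent of $D_{t-l},\dots,D_t$. Apply Jensen's inequality to the orders and then to the average over $t$. Take a subsequence of horizons along which the average expected lost sales converge, say to $\delta$. By flow balance, the average expected order is asymptotically at least $\mu-\delta$. Hence
$$M(\pi|F)\ge\inf_{\delta\ge0}\{b\delta+h\,m_n(\delta)\}.\tag{A-14}$$

Let $\theta^2=\max\{\rho^2,\kappa/n\}$. Nature plays the distribution in $\Omega$ for which $X=D-\mu$ takes the values $\sigma\theta$ and $-\sigma/\theta$. Then $EX^4\le\sigma^4(\theta^2+\theta^{-2})$.

For $\delta>0$, the all-time maximum $V$ of $S_k-k\delta$ has the same law as $(V-X-\delta)^+$, where $X$ is independent of $V$. The variable $U=(X+\delta-V)^+$ has mean $\delta$ and is at most $\sigma\theta+\delta$. Squaring the recursion gives
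$$2\delta\,EV=\sigma^2+\delta^2-EU^2\ge\sigma^2-\delta\sigma\theta.$$
By Spitzer (1956), $m_n(\delta)=\sum_{k=1}^nE(S_k-k\delta)^+/k$, and $EV$ is the full series. We have $(S_k-k\delta)^+\le S_k^4/(k\delta)^3$ and $ES_k^4\le3k^2\sigma^4+kEX^4$. Bounding the tail of the series in this way, with $\delta=x\sigma/\sqrt\kappa$, gives
$$\frac{m_n(\delta)}{\sigma\sqrt\kappa}\ge\frac1{2x}-\frac{\theta}{2\sqrt\kappa}-\frac1{x^3}\left[\frac{3\kappa}n+\frac{\kappa(\theta^2+\theta^{-2})}{n^2}\right].$$
Here $\theta^2/\kappa\to0$, $\kappa/n\to0$, and $\kappa/(\theta^2n^2)\le1/n$. The error terms therefore vanish uniformly for $x\ge1/4$. For $x<1/4$, the left side is at least $2-o(1)$ by monotonicity.

Since $x+1/(2x)\ge\sqrt2$, inequality (A-14) gives $Z_l\ge(\sqrt2-o(1))\,\sigma\sqrt{bh}$. This matches (4.5). Q.E.D.

### Proof of Corollary 1:

The lower bound in (4.7) is (2.2). The upper bound follows from Lemma 1 and Propositions 3 and 4, because $2(l+1)/(l+2)=1+l/(l+2)$ and $h(b+lh)=bh(1+l/\kappa)$. It implies the upper bound in (4.8).

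It remains to prove the lower bound in (4.8). If $\kappa\le1/10$, Proposition 5(i) with $k=2$ gives
$$\frac{Z_l^2}{\sigma^2bh}\ge\frac43(0.95)^2>1.2.$$
If $\kappa>1/10$, take $k=\min\{l,\lceil\kappa\rceil+1\}\ge2$ in (4.1). Then
$$\Big(\frac\kappa{1+\kappa}\Big)^{k-1}\ge\Big(\frac\kappa{1+\kappa}\Big)^{\kappa+1}\ge\frac1{11e},\qquad\frac{(k-1)^2}{16k}\ge\frac k{64}\ge\frac{\min\{l,\kappa\}}{64}.$$
Thus $c_0=1/(64\,(11e)^4)$ works in both cases. Q.E.D.
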